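\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{url,hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{claim}{Claim}[section]

\title{A Short Proof of the $\ell_2$ Bound for Sum Estimation\\ Using Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya, Mondal and Pradhan bounded the number of weighted samples needed to estimate a sum in terms of the $\ell_2$ norm of the sampling distribution. We give a self-contained proof of their theorem in about a page, and remove one of the two terms in their bound. The algorithm is a single loop due to Bressan, Peserico and Pretto; our contribution is a short argument that bounds its number of samples. We also give short proofs of the accompanying lower bounds, under weaker hypotheses.
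\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with unknown weights $w(a)\geq 0$ and total weight $W>0$. Each call to a sampling oracle independently reveals a pair $(a,w(a))$, where $a$ is chosen with probability $p(a)=w(a)/W$. Such a pair is called a weighted, or proportional, sample. The task is to approximate $W$ from few samples.

\begin{defn}($(\eps,\delta)$-sum estimation) An algorithm with access to proportional samples is an $(\eps,\delta)$-estimator if, for every choice of the weights, its output $\widehat{W}$ satisfies $|\widehat{W}-W|\leq \eps W$ with probability at least $1-\delta$. \end{defn}

For known $n$ and $\delta=1/3$, the worst-case sample complexity is $\Theta(\sqrt{n}/\eps)$, by a result of Beretta and T{\v{e}}tek \cite{BT}. Skewed instances can be much easier. The main theorem of Bhattacharya, Mondal and Pradhan \cite[Theorem 1.1]{BMP} gives an $(\eps,\delta)$-estimator with sample complexity
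\begin{equation}\label{eq:bmp}
O\left(\left(\frac{1}{\eps^2\norm{p}_2}+\frac{\ln (1/\norm{p}_2)}{\norm{p}_2}\right)\log\frac1\delta\right).
\end{equation}
Their algorithm estimates $\norm{p}_2$, tests for a heavy element, builds a reference set in one of two ways, estimates the probability of that set, and takes a median over repetitions. Earlier, Bressan, Peserico and Pretto \cite{BPP} had proved the bound $O(\eps^{-3}\log^{3/2}(1/\delta)/\norm{p}_2)$ for a much simpler algorithm. That bound does not imply \eqref{eq:bmp}, and its proof also branches on the presence of a heavy element. This suggests the following question.

\begin{tcolorbox}[colback=black!5!white,colframe=cyan!50!black,title=A direct analysis for Sum Estimation]
Can \eqref{eq:bmp} be proved from first principles, without estimating $\norm{p}_2$ and without a separate treatment of heavy elements?
\end{tcolorbox}

We show that it can. The algorithm of \cite{BPP} already achieves \eqref{eq:bmp}, without the second term.

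\begin{thm}\label{thm:main}(Upper bound for Sum Estimation) Let $0<\eps,\delta<1$ and $k=\lceil 4\eps^{-2}\ln(3/\delta)\rceil$. There is an $(\eps,\delta)$-estimator, given neither $n$ nor $\norm{p}_2$, that draws at most
\[
\frac{k+2}{\norm{p}_2}=O\left(\frac{\log(3/\delta)}{\eps^2\norm{p}_2}\right)
\]
samples in expectation. Moreover, with probability at least $1-\delta$, it both returns a value in $(1\pm\eps)W$ and stops within $2(k+2)/\norm{p}_2$ samples.\footnote{For $\delta\leq 1/2$ we have $\log(3/\delta)=O(\log(1/\delta))$. To get the factor $\log(1/\delta)$ in the expected cost for $\delta>1/2$ too, run the $(\eps,1/2)$-estimator with probability $2(1-\delta)\leq 2\ln(1/\delta)$ and otherwise return $0$.} \end{thm}

The number of samples is random in \cite{BMP} as well, since their first phase waits for a collision. Theorem \ref{thm:main} gives \eqref{eq:bmp} both in expectation and with high probability.

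We also revisit the two lower bounds of \cite{BMP}, which are not needed for Theorem \ref{thm:main}. We state them for accuracy $\eps/3$, as in \cite[Theorem 7.1]{BMP}.

\begin{thm}\label{thm:lb}(Instance-wise lower bound) Let $0<\eps\leq 1$. On every instance with $\norm{p}_2\leq\eps$, every $(\eps/3,1/3)$-estimator draws $\Omega\big(\frac{1}{\eps\norm{p}_2}\big)$ samples in expectation. \end{thm}

In \cite{BMP} this bound is proved when $A$ consists of a constant number of blocks $A_i$ of equal-weight elements, each with $|A_i|\geq 1/\eps^2$. For such an instance every $p(a)$ is at most $\eps^2$, and hence $\norm{p}_2\leq\eps$. So Theorem \ref{thm:lb} covers it, whatever the number of blocks.

The next result extends \cite[Theorem 1.3]{BMP} from constant $\norm{p}_2$ to every scale. For constant $\delta$, it shows that Theorem \ref{thm:main} is the best possible bound in terms of $\eps$ and $\norm{p}_2$ alone.

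\begin{thm}\label{thm:tight}(Tightness) Let $0<\eps\leq 1$, $0<\alpha\leq 1/10$ and $n\geq\max\{2,(10\alpha\eps)^{-2}\}$. There is an instance with $n$ elements and $\norm{p}_2=\Theta(\alpha)$ on which every $(\eps/3,1/3)$-estimator draws $\Omega\big(\frac{1}{\eps^2\norm{p}_2}\big)$ samples in expectation. \end{thm}

\section{Technical overview}

Call a sample a {\em collision} if it belongs to the set $S$ of elements seen before it. The next sample is a collision with probability $w(S)/W$, and the algorithm knows the total weight $w(S)$ of $S$. By the time of the $k$th collision these probabilities should add up to about $k$. Solving for $W$ gives the estimator of \cite{BPP}.

It remains to bound the time to the $k$th collision. Write $\sigma=\norm{p}_2$. We give each sample a score in $[0,1]$, which is used only in the analysis. A collision scores $1$. A new element $a$ scores $p(a)/\sigma$, as long as $S$ has probability less than $\sigma$. Every sample then has expected score at least $\sigma$, and the total score cannot exceed $k+2$. So the expected number of samples is at most $(k+2)/\sigma$. One Chernoff-type calculation supplies the tail bounds for both the estimate and the number of samples.

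For the lower bounds, we set the weights of a random $\Theta(\eps)$ fraction of the light elements to zero. This lowers $W$ by a $\Theta(\eps)$ fraction. With a Poisson number of samples, the counts of different elements are independent, and a second moment calculation shows that the change is hard to detect.

\section{Related works}

Sum estimation from weighted samples goes back to Motwani, Panigrahy and Xu \cite{MPX}, whose worst-case bounds were sharpened in \cite{BT}. The work closest to ours is \cite{BPP}. Algorithm \ref{alg:sum} is their \textsc{SumApprox} with a different constant in the threshold. Lemma \ref{lem:accuracy} is, up to constants, Theorem 6 of their full version, which they derive from Freedman's martingale inequality. Both \cite{BPP} and \cite{BMP} use the idea that the sampled set initially gains probability at a rate of about $\norm{p}_2^2$. The new step is the score in Lemma \ref{lem:time}, which turns this idea into a drift argument (see \cite{Kot} for the general method) that is valid for all $p$.

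The analysis in \cite{BMP} invokes the non-uniform birthday bound of Schulte-Geers and Waggoner \cite{SW}. Restarting that bound after every collision would also give Lemma \ref{lem:time} up to constants. We do not need it, and the case $k=1$ of the lemma itself shows that the first collision takes $O(1/\norm{p}_2)$ samples in expectation.

Our lower bounds use the standard method of comparing a distribution with a random perturbation of itself \cite{Pan,VV}. Adar \cite{Adar} uses this method to prove an instance-wise $\Omega(1/(\eps\norm{p}_2))$ bound for the different task of estimating $\norm{p}_2^2$.

\section{Preliminaries}

For $S\subseteq A$, let $w(S)=\sum_{a\in S}w(a)$ and $p(S)=w(S)/W$. Throughout, $\sigma=\norm{p}_2$, and $X_1,X_2,\ldots$ are the sampled elements. The only tool for the upper bound is the following standard lemma (compare \cite{Fre,KQ}), which we prove in full.

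\begin{lem}\label{lem:chernoff}(Chernoff bound with stopping) Suppose that a deterministic algorithm stops after $T\leq N$ samples, where $N$ is a fixed integer. Let $Y_t\in[0,1]$ be a function of $X_1,\ldots,X_t$, with $Y_t=0$ for $t>T$. Put $\mu_t=\EE[Y_t\mid X_1,\ldots,X_{t-1}]$, $Y=\sum_{t\leq T}Y_t$ and $M=\sum_{t\leq T}\mu_t$. Then
\[
\EE[M]=\EE[Y],\qquad\text{and}\qquad \EE\big[z^{Y}e^{(1-z)M}\big]\leq 1\quad\text{for every } z>0 .
\]
\end{lem}

\begin{proof} Whether $t>T$ is determined by $X_1,\ldots,X_{t-1}$. So $\mu_t=0$ for $t>T$, and both sums may be extended to all $t\leq N$. The first statement follows from $\EE[\mu_t]=\EE[Y_t]$. By convexity, $z^{y}\leq 1+(z-1)y$ for $y\in[0,1]$, and hence
\[
\EE[z^{Y_t}\mid X_1,\ldots,X_{t-1}]\leq 1+(z-1)\mu_t\leq e^{(z-1)\mu_t}.
\]
Thus each factor of $\prod_{t\leq N}z^{Y_t}e^{(1-z)\mu_t}$ has expectation at most $1$ given the earlier samples. Averaging over $X_N,X_{N-1},\ldots,X_1$ in this order proves the second statement. \end{proof}

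\section{Algorithm for Sum Estimation}\label{sec:alg}

We now prove Theorem \ref{thm:main}. Algorithm \ref{alg:sum} samples until the $k$th collision. Before each draw, it adds the weight of the elements seen so far to a running total.

\begin{algorithm}[htbp]
\caption{Sampling until the $k$th collision \cite{BPP}}
\label{alg:sum}
\begin{algorithmic}[1]
\Procedure{SumApprox}{$k$}
  \State $S\gets\emptyset$, $r\gets 0$, $Z\gets 0$
  \While{$r<k$}
    \State $Z\gets Z+w(S)$
    \State Draw a proportional sample $a$
    \State \textbf{if} $a\in S$ \textbf{then} $r\gets r+1$ \textbf{else} $S\gets S\cup\{a\}$
  \EndWhile
  \State \Return $\widehat{W}=Z/k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Let $T$ be the number of samples drawn. Every sample is either new or a collision, so $T\leq n+k$. Let $S_t=\{X_1,\ldots,X_{t-1}\}$ be the set $S$ just before the $t$th draw. We apply Lemma \ref{lem:chernoff} twice, first to the number of samples and then to the estimate.

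\begin{lem}\label{lem:time} We have $\EE[T]\leq (k+2)/\sigma$ and $\Pr[T>2(k+2)/\sigma]\leq e^{-k/4}$. \end{lem}

\begin{proof} Call a step $t\leq T$ {\em early} if $p(S_t)<\sigma$, and define its score by
\[
Y_t=\begin{cases}
1 & \text{if } X_t\in S_t,\\
p(X_t)/\sigma & \text{if } X_t\notin S_t \text{ and } t \text{ is early},\\
0 & \text{otherwise.}
\end{cases}
\]
The scores lie in $[0,1]$, because $p(a)\leq\sigma$ for every $a$.

At an early step, $Y_t\geq p(X_t)/\sigma$, so $\mu_t\geq\sum_a p(a)^2/\sigma=\sigma$. At any other step, $\mu_t=p(S_t)\geq\sigma$. Hence $M\geq\sigma T$.

The collisions score $k$ in total. If $\tau$ is the last early step, then the new elements drawn at early steps form the set $S_\tau\cup\{X_\tau\}$, which has probability less than $\sigma+\sigma$. Hence $Y\leq k+2$.

Lemma \ref{lem:chernoff} now gives $\sigma\,\EE[T]\leq k+2$ and, with $z=1/2$, also $\EE[e^{\sigma T/2}]\leq 2^{k+2}$. By Markov's inequality, $\Pr[\sigma T>2(k+2)]\leq(2/e)^{k+2}\leq e^{-k/4}$. \end{proof}

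\begin{lem}\label{lem:accuracy} For $0<\eps<1$, we have $\Pr[|\widehat{W}-W|>\eps W]\leq 2e^{-k\eps^2/4}$. \end{lem}

\begin{proof} This time let $Y_t$ be the indicator of a collision at step $t\leq T$. Then $Y=k$ and $M=\sum_{t\leq T}p(S_t)=k\widehat{W}/W$. For $u=\pm\eps$, Lemma \ref{lem:chernoff} with $z=1/(1+u)$ gives $\EE[e^{uM/(1+u)}]\leq(1+u)^k$. By Markov's inequality,
\[
\Pr\left[\frac{uM}{1+u}\geq uk\right]\leq\big((1+u)e^{-u}\big)^k\leq e^{-k\eps^2/4},
\]
where we used $\ln(1+u)\leq u-u^2/4$ for $|u|<1$. The event on the left is $\widehat{W}\geq(1+\eps)W$ when $u=\eps$, and it is $\widehat{W}\leq(1-\eps)W$ when $u=-\eps$. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}] Run Algorithm \ref{alg:sum} with $k=\lceil 4\eps^{-2}\ln(3/\delta)\rceil$. Lemma \ref{lem:time} bounds $\EE[T]$, and the failure probabilities in the two lemmas add up to at most $3e^{-k\eps^2/4}\leq\delta$. \end{proof}

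\section{Lower Bound for Sum Estimation}\label{sec:lb}

Fix $0<\eps\leq 1$, an $(\eps/3,1/3)$-estimator and an instance $w$. The estimator may be randomized, may know $A$, and may choose adaptively when to stop. In this section, $T$ is the number of samples it draws on $w$.

We always have $\EE[T]\geq 1/3$. Indeed, no output is correct for both $w$ and $3w$, so an estimator that stops without sampling with probability $q$ errs on one of them with probability at least $q/2$. This forces $q\leq 2/3$, and settles all cases in which the claimed lower bound is a constant. The other cases of both theorems follow from one claim, in which $L$ is a set of light elements.

\begin{claim}\label{claim:lb} Let $m>0$, $L\subseteq A$ and $s=\sum_{a\in L}p(a)^2$. Suppose that $m\,p(a)\leq 1/4$ for all $a\in L$, and that
\[
p(L)\geq\frac{9}{10},\qquad s\leq\frac{\eps}{500},\qquad m\,p(A\setminus L)+m^2s\leq\frac{1}{400\eps^2}.
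\]
Then $\EE[T]\geq m/5$. \end{claim}

\begin{proof} We first build a random instance $w'$ with a smaller sum $W'$. Put $v=2\eps$ and $\eta=v/(1+v)\leq 2/3$. Independently for each $a\in L$, let $B_a=0$ with probability $\eta$, and $B_a=1+v$ otherwise. This variable has mean $1$ and variance $v$. For $a\notin L$, let $B_a=1+v$. Set $w'(a)=0$ if $B_a=0$, and $w'(a)=w(a)$ otherwise.

The deleted fraction $D=1-W'/W$ has mean $\eta\,p(L)\in[0.9\eta,\eta]$ and variance $\eta(1-\eta)s$. By Chebyshev's inequality, $|D-\EE[D]|<0.15\eta$ except with probability at most $s/(0.15^2v)<0.05$. In that case $1>D>3\eta/4\geq 2\eps/(3+\eps)$, which gives
\begin{equation}\label{eq:gap}
0<(1+\eps/3)W'<(1-\eps/3)W .
\end{equation}

Next we compare two experiments. Let $\lambda_a=m\,p(a)$. In experiment $P$, draw independent counts $N_a\sim\Poi(\lambda_a)$. In experiment $Q$, draw the $B_a$ and then independent counts $N_a\sim\Poi(B_a\lambda_a)$. In both, answer the oracle calls from a uniformly shuffled list with $N_a$ copies of each pair $(a,w(a))$. By the splitting property of the Poisson distribution, the list under $P$ consists of the first $N$ terms of a sequence of proportional samples from $w$, where $N\sim\Poi(m)$ is independent of the sequence. Under $Q$, given the $B_a$ and $W'>0$, it is likewise an initial segment of a sequence of proportional samples from $w'$.

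Let $\E$ be the event that the estimator stops without running past the end of the list and returns at least $(1-\eps/3)W$. When \eqref{eq:gap} holds, this output is wrong for $w'$. Also, Markov's inequality and independence give $\Pr[T\geq N+1]\leq\EE[T]\,\EE[1/(N+1)]\leq\EE[T]/m$. Therefore
\begin{equation}\label{eq:event}
Q(\E)\leq \frac13+0.05,\qquad P(\E)\geq\frac23-\frac{\EE[T]}{m}.
\end{equation}

Finally, we show that the experiments are close. With $0^0=1$, the likelihood ratio of the counts under $Q$ and $P$ is $\RR=\prod_a\EE_{B_a}[B_a^{N_a}e^{-(B_a-1)\lambda_a}]$. Let $B_a'$ be an independent copy of $B_a$, and let $U_a=(B_a-1)(B_a'-1)$. The identity $\EE_P[x^{N_a}]=e^{\lambda_a(x-1)}$ yields
\[
\EE_P[\RR^2]=\prod_{a\in A}\EE[e^{\lambda_aU_a}].
\]
For $a\notin L$ the factor equals $e^{v^2\lambda_a}$. For $a\in L$ we have $\EE[U_a]=0$, $\EE[U_a^2]=v^2$ and $|\lambda_aU_a|\leq 4\lambda_a\leq 1$. Since $e^x\leq 1+x+x^2$ on $[-1,1]$, the factor is then at most $e^{v^2\lambda_a^2}$. Hence
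\[
\EE_P[\RR^2]\leq\exp\big(v^2(m\,p(A\setminus L)+m^2s)\big)\leq e^{1/100}.
\]
The two experiments agree once the counts are fixed. So the Cauchy--Schwarz inequality gives $P(\E)-Q(\E)\leq\frac12\EE_P|\RR-1|\leq\frac12\sqrt{e^{1/100}-1}<0.06$. Together with \eqref{eq:event}, this shows $\EE[T]/m\geq 1/3-0.11>1/5$. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}] If $\sigma>1/500$, then $1/(\eps\sigma)\leq 1/\sigma^2<500^2$ and $\EE[T]\geq 1/3$ suffices. Otherwise take $m=1/(40\eps\sigma)$ and $L=\{a: m\,p(a)\leq 1/4\}$, so that $s\leq\sigma^2\leq\eps/500$. Every $a\notin L$ satisfies $p(a)\leq 4m\,p(a)^2$. Hence
\[
p(A\setminus L)\leq 4m\sigma^2=\frac{\sigma}{10\eps}\leq\frac1{10},\qquad
m\,p(A\setminus L)+m^2s\leq 4m^2\sigma^2=\frac{1}{400\eps^2}.
\]
Claim \ref{claim:lb} gives $\EE[T]\geq 1/(200\eps\sigma)$. \end{proof}

\subsection{Lower bound for instances with one heavy element}

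\begin{proof}[Proof of Theorem \ref{thm:tight}] Give one element probability $\alpha$, and let the set $L$ of the other $n-1$ elements share the rest equally. Each $a\in L$ has $p(a)\leq 2/n\leq 200\alpha^2\eps^2$. So $s\leq 200\alpha^2\eps^2$ and $\alpha\leq\sigma\leq 15\alpha$.

If $\alpha^2\eps>10^{-5}$, then $1/(\eps^2\sigma)\leq(\alpha^2\eps)^{-2}<10^{10}$ and $\EE[T]\geq 1/3$ suffices. Otherwise $s\leq\eps/500$, and we take $m=1/(800\alpha\eps^2)$. Then $p(L)\geq 9/10$, each $a\in L$ has $m\,p(a)\leq\alpha/4$, and
\[
m\,p(A\setminus L)+m^2s\leq\frac{1}{800\eps^2}+\frac{1}{3200\eps^2}\leq\frac{1}{400\eps^2}.
\]
Claim \ref{claim:lb} gives $\EE[T]\geq 1/(4000\alpha\eps^2)\geq 1/(4000\eps^2\sigma)$. \end{proof}

\section{Conclusions}

Stopping at the $k$th collision estimates $W$ from $O(\log(3/\delta)/(\eps^2\norm{p}_2))$ proportional samples, and for constant $\delta$ this is optimal as a function of $\eps$ and $\norm{p}_2$. The proof uses only two properties of the norm: $p(a)\leq\norm{p}_2$ for every $a$, and $\EE[p(X_1)]=\norm{p}_2^2$. As in \cite{BMP}, a factor of $1/\eps$ separates the upper bound from the instance-wise lower bound. We have not reproved the moment estimation result of \cite[Theorem 1.4]{BMP}. Its algorithm calls a sum estimator as a black box, so substituting Algorithm \ref{alg:sum} removes the term $\ln(1/\norm{p}_2)/\norm{p}_2$ there too.

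\section{AI Usage disclosure}

The text and proofs of this paper were produced by Claude, an AI model. Ideas taken from earlier work are credited in Sections 3 and 4.

\begin{thebibliography}{BMP26}
\bibitem[Fre73]{Fre} David Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. {\em Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
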